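# A quasi-potential on loops yields exponentially many periodic orbits of the random neural network

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean-field theory of the network $\dot{\mathbf x}=-\mathbf x+J\tanh\mathbf x$ has a continuum of oscillating solutions besides its static and chaotic ones. We prove that every oscillating solution that changes sign is realized by exact periodic orbits of the finite network. The couplings are independent and Gaussian, self-couplings included, and the gain is any $g>1$. For each $P>2\pi/\sqrt{g^2-1}$, with probability tending to one, there are exponentially many nearly orthogonal periodic orbits with period close to $P$ and single-neuron statistics close to the mean-field prediction. When $P\to\infty$ after the large-network limit, these statistics converge to the chaotic mean-field solution. The proof extends the quasi-potential of Qiu and Huang from states to loops and analyzes a Boltzmann measure at polynomially small temperature. We do not determine the growth rate or the stability of the orbits.

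## I. Introduction

The rate network of Sompolinsky, Crisanti and Sommers (SCS) [1] is the standard model of chaos in high dimension. Its mean-field theory reduces the stationary autocorrelation to the motion of a particle in a potential. Above the critical gain there is a static solution, a continuum of oscillating solutions, and one decaying solution. The last describes chaos, and much has been computed from it, recently including the whole Lyapunov spectrum [3]. The oscillating solutions were interpreted as limit cycles and set aside as unstable [1,2]. The mean-field calculation does not say whether the network has such cycles.

Attempts to describe the chaotic state through invariant solutions have concentrated on fixed points. Wainrib and Touboul [4] linked their proliferation to the onset of chaos. Qiu and Huang [5] proposed to study the steady state through a Boltzmann measure whose energy, the quasi-potential, is the squared speed. The expected number of fixed points has been computed [6], and the formula has been proved [7]. However, these calculations place the fixed points on a different shell of phase space from the dynamics [6], and a solvable model shows a similar mismatch [8].

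For hyperbolic flows, the objects that describe chaos are periodic orbits [9]. In random networks, cycles have been counted on average for binary neurons in discrete time [10]. We know of no published result that gives even one periodic orbit of the SCS equation with high probability at a fixed gain.

Here we move the quasi-potential from states to loops and obtain exponentially many periodic orbits at every gain $g>1$. They realize all the sign-changing mean-field solutions (Theorem 4) and approximate the chaotic one (Corollary 7).

Three obstacles have to be overcome.

1. A loop has infinitely many harmonics. We control them by making a vanishing fraction of the neurons oscillate with large amplitude.
2. Our second moment bound gives only a probability $e^{-o(N)}$. We raise it to $1-o(1)$ by showing that the partition function is extremely close to a polynomial in the couplings.
3. An approximate orbit must be closed with no hyperbolicity available. We bound the inverse of the linearized equation and apply Newton's method.

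Several ingredients are borrowed. Least-squares functionals on loops are used to find cycles numerically [11]. The Gaussian average of the action underlies rigorous mean-field theory [12,13]. We also use planting [14], a derivative estimate of the kind introduced by Kane [15], and the geometric view of condition numbers [16].

The result is restricted to $\tanh$ and independent Gaussian couplings. Unlike [5], we keep the diagonal of $J$ and do not treat correlated reciprocal couplings. We do not claim that the orbits we construct are typical, or that they lie on the attractor.

## II. Model

We study
$$\dot x_i=-x_i+\sum_{j=1}^NJ_{ij}\phi(x_j),\qquad \phi=\tanh,\qquad J=gW,\tag{1}$$
where $g>1$ and all $N^2$ entries of $W$ are independent centered Gaussians of variance $1/N$. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$.

Let $X,X'$ be centered and jointly Gaussian, with variance $\Delta_0$ and covariance $\Delta$. Put
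$$\Phi(\Delta)=\mathbb E\,\phi(X)\phi(X')=\sum_{m\text{ odd}}\frac{a_m^2}{m!}\Delta^m,\qquad a_m=\mathbb E\,\phi^{(m)}(X).$$
The stationary mean-field equation [1,2] is
$$\Delta-\Delta''=g^2\Phi(\Delta),\qquad \Delta(0)=\Delta_0,\quad \Delta'(0)=0,\quad |\Delta|\le\Delta_0.\tag{2}$$

**Lemma 1.** The equation $\Delta_0^2=2g^2\operatorname{Var}(\log\cosh X)$ has a unique positive root $\Delta_c$. A nonzero solution of (2) reaches zero if and only if $\Delta_0<\Delta_c$. It is then periodic, and its period is an increasing bijection from $(0,\Delta_c)$ onto $(2\pi/\sqrt{g^2-1},\infty)$. The solution $\Delta^P$ of period $P$ is positive definite. As $P\to\infty$ it converges locally uniformly to the chaotic solution $\Delta^\infty$, which starts at $\Delta_c$ and decreases to zero.

This picture is that of [1,2]; Appendix A gives a proof. Let $\mathcal N_P$, for $P\le\infty$, be the law of the centered stationary Gaussian process with covariance $\Delta^P$.

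Fix a finite $P$, put $\omega=2\pi/P$, and rescale time so that the period is $2\pi$. Then $1+\omega^2<g^2$. We write $\Delta$ and $\mathcal N$ for the rescaled covariance and law.

Let $\mathcal H$ be the space of real square-integrable loops with $x(t+\pi)=-x(t)$, with inner product $\frac1{2\pi}\int_0^{2\pi}xx'$. Only odd harmonics $\hat x_k$ occur. Put $\Lambda=1+\omega\partial_t$. Its inverse on $\mathcal H$ has norm $(1+\omega^2)^{-1/2}$ and a bounded, nowhere vanishing kernel on $[0,\pi)^2$.

The quasi-potential of a loop is
$$E_0(\mathbf x)=\frac12\sum_i\Big\|\Lambda x_i-\sum_jJ_{ij}\phi(x_j)\Big\|^2.\tag{3}$$
Its zeros are periodic solutions of (1). On constant paths the same expression is the kinetic energy of [5].

Below, $c$ and $C$ denote positive constants independent of $N$, and $N$ is large.

## III. Replica method

Only one and two replicas are needed. Set
$$u=\log^{20}N,\qquad K=30u\log N,\qquad \sigma=\frac1u\Big(\frac\pi2-\frac1{\log N}\Big),\qquad n=\lfloor N^{0.99}\rfloor,\qquad T=N^{-80}.$$
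Let $\Pi$ project onto the space $\mathcal H_K$ of harmonics $|k|\le K$, and let $d=\dim\mathcal H_K$. Thus $u,K,d=N^{o(1)}$ and $e^{-\sigma K}\le N^{-45}$. Write $\|x\|_\sigma^2=\sum_ke^{2\sigma|k|}|\hat x_k|^2$. Call $\xi\in\mathcal H_K$ *tame* if $\|\Lambda\xi\|_\sigma\le\log^3N$.

**Lemma 2.** There is a centered stationary Gaussian $\xi\in\mathcal H_K$, whose covariance converges uniformly to $\Delta$, such that $S=\operatorname{Cov}(\Lambda\xi)$ satisfies
$$S=\Big(1-\frac nN\Big)\operatorname{Cov}\big(g\Pi\phi(\xi)\big)+\frac nN\operatorname{Cov}\big(g\Pi\phi(\xi+u\sin(\cdot-\theta))\big).\tag{4}$$
Here $\theta$ is an independent uniform angle. Moreover $\mathbb E\|\Lambda\xi\|_\sigma^2\le\log^3N$, and the eigenvalue of $S$ at harmonic $k$ obeys
$$N^{-0.01-o(1)}\le S_k\,e^{2\sigma|k|}\le N^{o(1)}.\tag{5}$$

Define a reference law $\nu$ with independent neurons. For $j>n$, the *quiet* loop $x_j$ is a copy of $\xi$. For $j\le n$, the *loud* loop $x_j$ is a copy of $\xi+u\sin(\cdot-\theta)$. The loud neurons are invisible in the limiting statistics, but they supply the lower bound in (5).

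Normalize inputs and outputs by
$$y_j=S^{-1/2}\Lambda x_j,\qquad m_j=S^{-1/2}g\Pi\phi(x_j).$$
These are the rows of $N\times d$ matrices $Y$ and $M$, and we identify $\mathbf x$ with $Y$. Put $Q=M^{\mathsf T}M/N$ and $D_j=g\Pi\phi'(x_j)\Pi$.

Under $\nu$, a quiet $y_j$ is standard Gaussian. A loud one is shifted by $h_\theta=S^{-1/2}\Lambda\,u\sin(\cdot-\theta)$, which runs over a circle of radius $O(u)$ in the first harmonic. By (4), $\mathbb E_\nu Q=I$.

Let $\mathcal G$ be the set of $Y$ with the following properties.

* **(G1)** Each $x_j$ is a tame loop, or a tame loop plus some $u\sin(\cdot-\theta)$, and $\|y_j\|\le K$.
* **(G2)** $\|Q-I\|_F\le N^{-0.4}$.
* **(G3)** $n^{-1}\sum_{j\le n}\|y_j\|^2\le d+\|h_0\|^2+N^{-0.4}$.
* **(G4)** The empirical second-moment matrix of $(y_j,\Pi\phi(x_j),D_j\otimes y_j)$ is entrywise within $N^{-0.005}$ of its expectation for a quiet neuron.
* **(G5)** The empirical law of the $x_j$ is within $\epsilon_N$ of $\mathcal N$.

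Distances between laws of paths are bounded-Lipschitz distances for the supremum norm. Appendix A shows that $\nu(\mathcal G)\to1$ for a suitable $\epsilon_N\to0$.

Let $p_A$ be the centered Gaussian density with covariance $A$. Define
$$\ell_Y(W)=\prod_j\frac{p_{T}(y_j-(WM)_j)}{p_{Q+T}(y_j)},\qquad Z=\int_{\mathcal G}\ell_Y\,d\nu,\qquad \mu(dY)=\frac{\mathbf 1_{\mathcal G}\,\ell_Y}{Z}\,\nu(dY).\tag{6}$$
Thus $\mu$ is a Boltzmann measure at temperature $T$, with a reference measure that does not depend on $J$. Its energy $\frac12\|Y-WM\|_F^2$ is (3), truncated and weighted by $S^{-1}$. The rows of $WM$ are independent with density $p_Q$, so $\mathbb E\,\ell_Y=1$ and $\mathbb EZ\to1$.

For two replicas $Y,Y'$, put
$$Q_{12}=\frac{M^{\mathsf T}M'}N,\qquad \mathbf Q_\rho=\begin{pmatrix}Q+T&\rho Q_{12}\\ \rho Q_{12}^{\mathsf T}&Q'+T\end{pmatrix},\qquad \mathcal M_\rho=\prod_j\frac{p_{\mathbf Q_\rho}(y_j,y_j')}{p_{Q+T}(y_j)\,p_{Q'+T}(y'_j)}.$$
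If $W_\rho$ is a copy of $W$ with entrywise correlation $\rho$, then $\mathcal M_\rho=\mathbb E\,\ell_Y(W)\ell_{Y'}(W_\rho)$. For a set of pairs $\mathcal A$, write
$$I_\rho(\mathcal A)=\iint_{\mathcal A\cap\mathcal G^2}\mathcal M_\rho\,d\nu\,d\nu.$$
The overlap of the firing rates is
$$\mathcal O=S^{1/2}Q_{12}S^{1/2}=\frac{g^2}N\sum_j\Pi\phi(x_j)\otimes\Pi\phi(x'_j).$$
Call a pair *separated* if $\|\mathcal O\|_F\le\epsilon$ and $\|Q_{12}\|\le1-N^{-0.02}$.

**Proposition 3.** For every sufficiently small $\epsilon>0$, uniformly in $\rho$:

(a) $I_\rho(\|\mathcal O\|_F>\epsilon)\le e^{-cN}$ for $\frac12\le\rho\le1$;

(b) $I_\rho(\text{not separated})\le e^{-N^{0.98}}$ for $\frac12\le\rho\le1$;

(c) $I_\rho(\text{separated})\le e^{N^{0.61}}$ for $\frac12\le\rho\le1+N^{-1/4}$.

The proof is in Appendix C. It rests on two rigidity properties of the mean-field solution, proved in Appendix B.

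## IV. Results and discussion

### A. Every sign-changing mean-field solution is realized by periodic orbits

**Theorem 4.** Let $g>1$, $P>2\pi/\sqrt{g^2-1}$ and $\epsilon>0$. There is $c=c(g,P,\epsilon)>0$ such that w.h.p. the network (1) has at least $e^{cN}$ distinct periodic orbits $\mathbf x^a$ with the following properties.

1. The minimal period $P_a$ is within $\epsilon$ of $P$, and $\mathbf x^a(t+P_a/2)=-\mathbf x^a(t)$.
2. The empirical law of the $N$ paths $(x_i^a(tP_a/P))_{0\le t\le P}$ is within $\epsilon$ of $\mathcal N_P$.
3. For $a\ne b$ and all $t,s$, we have $\big|N^{-1}\sum_i\phi(x^a_i(t))\phi(x^b_i(s))\big|\le\epsilon$.

The proof uses two further propositions, proved in Appendices D and E. The first passes from moments to typical couplings.

**Proposition 5.** There is a polynomial $F$ in the entries of $G=\sqrt N\,W$ with $\|Z-F\|_{L^2}\le e^{-N^{0.94}}$. On an event $\Omega$ of probability $1-o(1)$,
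$$\|W\|\le3,\qquad 2Z\ge F\ge\lambda:=e^{-N^{0.91}},\qquad \|\nabla^kF\|\le N^{7k}F\quad\text{for all }k.$$

The second turns loops of low energy into exact orbits.

**Proposition 6.** W.h.p., $\mu$ gives mass at least $\frac12$ to loops $\mathbf x$ for which there are $\tilde{\mathbf x}\in\mathcal H^N$ and $\omega'$ with
$$\omega'\dot{\tilde{\mathbf x}}+\tilde{\mathbf x}=J\phi(\tilde{\mathbf x}),\qquad |\omega'-\omega|+\max_j\|\tilde x_j-x_j\|_\infty\le1/N.$$

*Proof of Theorem 4.* We may take $\epsilon$ small. Proposition 3(a) at $\rho=1$ says that
$$\mathbb E\big[Z^2\mu^{\otimes2}(\|\mathcal O\|_F>\epsilon)\big]\le e^{-cN}.$$
By Proposition 5 and Markov's inequality, w.h.p. $\mu^{\otimes2}(\|\mathcal O\|_F>\epsilon)\le e^{-cN/2}$.

Draw $\lceil e^{cN/5}\rceil$ independent loops from $\mu$ conditioned on the set in Proposition 6. By a union bound, with positive probability every pair has $\|\mathcal O\|_F\le\epsilon$. Replace each loop by $t\mapsto\tilde{\mathbf x}(\omega't)$, which solves (1).

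Property 2 follows from (G5). The first harmonic is nonzero, so $2\pi/\omega'$ is the minimal period. This gives property 1.

By (G1) and Lemma A1(a), removing $\Pi$ changes $\mathcal O$ by $o(1)$. The overlap in property 3 therefore has root mean square at most $2\epsilon$. On any periodic orbit,
$$|\mathbf x|\le\|J\|\sqrt N,\qquad |\dot{\mathbf x}|\le2\|J\|\sqrt N.\tag{7}$$
So the overlap is $C$-Lipschitz in $(t,s)$, and its supremum is at most $C\sqrt\epsilon$. The equal-time overlap of an orbit with itself tends to $\Phi(\Delta_0)>0$, so the orbits are distinct. Rescaling $\epsilon$ and $c$ finishes the proof. ∎

### B. Long orbits reproduce the chaotic solution

**Corollary 7.** Let $g>1$ and $\epsilon,L>0$. There is $c>0$ such that w.h.p. the network (1) has at least $e^{cN}$ periodic orbits with the following property. For every $t_0$, the empirical law of $(x_i(t_0+t))_{0\le t\le L}$ is within $\epsilon$ of the chaotic mean-field law $\mathcal N_\infty$.

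*Proof.* By Lemma 1 and the bound $-(\Delta^P)''(0)\le g^2$, the laws $\mathcal N_P$ converge to $\mathcal N_\infty$ on $C[0,L]$. Fix a large $P$ and apply Theorem 4 with a much smaller tolerance. Stationarity of $\mathcal N_P$ makes property 2 independent of the starting time. The bound (7) controls the time change $P_a/P$. ∎

The static solution of (2) has variance strictly larger than $\Delta_c$ (Appendix A), so it cannot reproduce even the equal-time statistics of the chaotic solution. The zeros of the loop quasi-potential reproduce its whole law on any finite time window. This includes the autocorrelation, which Qiu and Huang note is beyond the reach of their measure on states.

## V. Concluding remarks

The sign-changing solutions of the SCS equation describe exact orbits of the finite network, and the chaotic solution is their long-period limit. At the level of single-neuron statistics, this supports the proposal of [5] that an optimization-based equilibrium measure can describe the non-equilibrium state, provided that one optimizes over loops.

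Several questions remain open. Our constant $c$ comes from a compactness argument, and one would like to compare the true growth rate per unit time with the entropy rate computed in [3]. We have not treated the oscillating solutions that keep their sign, or correlated reciprocal couplings. We also do not know whether suitably weighted orbits equidistribute on the attractor for a given $J$.

## Appendix A: Mean-field solutions and the reference measure

**Proof of Lemma 1, except positive definiteness.** With $r=\Delta/\Delta_0$, Eq. (2) reads $r''=-f(r)$, where $f(r)=g^2\Phi(\Delta_0r)/\Delta_0-r$. The series for $\Phi$ shows that $f(r)/r$ is strictly increasing on $(0,1]$.

Let $\psi(z)=\tanh(\sqrt{\Delta_0}z)/\sqrt{\Delta_0}$, and let $p_r$ here be the standard bivariate Gaussian density with correlation $r\in(0,1)$. Then
$$\Phi(\Delta_0r)/\Delta_0=2\iint_{z,z'>0}\psi(z)\psi(z')\,[p_r(z,z')-p_r(z,-z')]\,dz\,dz'.$$
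The bracket is positive. Hence $f(r)$ decreases strictly with $\Delta_0$, from $(g^2-1)r$ to $-r$. The same is clear for $r=1$.

So $\int_0^1f$ vanishes at exactly one value $\Delta_c$. This is the stated equation, because $\int_0^{\Delta_0}\Phi=\operatorname{Var}(\log\cosh X)$. At $\Delta_c$ we have $f(1)>0$, so the static solution, for which $f(1)=0$, has larger variance.

Energy conservation gives $r'^2=2\int_r^1f$. For $\Delta_0>\Delta_c$ the solution cannot reach zero. For $\Delta_0=\Delta_c$ it approaches the rest point $0$ in infinite time. For $\Delta_0<\Delta_c$ it crosses zero with nonzero speed and has period
$$4\int_0^1\Big(2\int_r^1f\Big)^{-1/2}dr.$$
This is continuous and strictly increasing in $\Delta_0$, with the stated limits. Convergence to $\Delta^\infty$ is continuous dependence on parameters. ∎

**Lemma A1.** Let $\xi$ be tame, and let $x=\xi$ or $x=\xi+u\sin(\cdot-\theta)$.

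(a) We have $\|\phi(x)\|_\sigma\le C\log N$, and multiplication by $\phi'(x)$ has norm at most $C\log^2N$ for $\|\cdot\|_\sigma$. In particular, $\xi\mapsto\phi(x)$ is $C\log^2N$-Lipschitz in this norm on the convex set of tame loops.

(b) In the second case, with $\theta$ uniform, $\operatorname{Var}_\theta\widehat{\phi(x)}_k\ge cu^{-2}e^{-2\sigma k}$ for all odd $1\le k\le K$.

*Proof.* Put $b=\pi/2+1/\log N$. On the strip $|\operatorname{Im}t|\le b/u$, Cauchy–Schwarz gives $|\xi|\le C\log^3N$ and $|\dot\xi|\le C\sqrt K\log^3N\le u\log^{-6}N$.

Hence $|\operatorname{Im}x|\le\pi/2-1/(2\log N)$ on $|\operatorname{Im}t|\le\sigma$. There $|\phi(x)|\le C\log N$ and $|\phi'(x)|\le C\log^2N$. The norm $\|\cdot\|_\sigma$ is equivalent to the $L^2$ norm on the boundary of this strip, which proves (a).

For (b), define a real zero $t_*$ of $x$ by $t_*+\arcsin(\xi(t_*)/u)=\theta$. Its density relative to the uniform law is $1+o(1)$. Put $X(\zeta)=x(t_*+\zeta/u)$ on the rectangle $|\operatorname{Re}\zeta|\le\pi u/2$, $-b\le\operatorname{Im}\zeta\le0$. Then
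$$X(0)=0,\qquad X'(\zeta)=\cos(\zeta/u)+O(\log^{-6}N).$$
So $X=\zeta+O(\log^{-5}N)$ for $|\zeta|\le\log N$, and $\operatorname{Re}X/\operatorname{Re}\zeta\ge\frac12$ elsewhere.

It follows that $\tanh X$ has a single pole in the rectangle, at $-i\pi/2+O(\log^{-5}N)$, with residue $1+o(1)$. The difference $\tanh X-\tanh\zeta$ has $L^1$ norm $o(1)$ on the lower side and is $O(e^{-u})$ on the vertical sides. Since $k/u\le30\log N$, shifting the contour gives
$$\int_{-\pi u/2}^{\pi u/2}(\tanh X-\tanh\zeta)\,e^{-ik\zeta/u}\,d\zeta=o(e^{-\pi k/2u}).$$
The same integral of $\tanh\zeta$ alone equals $\pi/(i\sinh(\pi k/2u))+O(ue^{-u})$. This follows by integration by parts, with boundary terms that cancel for odd $k$. Therefore
$$\widehat{\phi(x)}_k=(1+o(1))\,\frac{e^{-ikt_*}}{iu\sinh(\pi k/2u)}$$
uniformly in $k$ and $\theta$. Since $\mathbb E_\theta e^{-ikt_*}=o(1)$ and $\pi k/u\le2\sigma k+60$, part (b) follows. ∎

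If $\xi$ is centered Gaussian with $\mathbb E\|\Lambda\xi\|_\sigma^2\le2\log^3N$, then
$$\mathbb P\big(\|\Lambda\xi\|_\sigma>\tfrac12\log^3N\big)\le2e^{-c\log^3N}.\tag{A1}$$

**Proof of Lemma 2 and of positive definiteness.** Fix a small $\eta>0$. Let $\mathcal C$ be the set of covariance functions $R$ of centered stationary Gaussians $\xi\in\mathcal H_K$ such that
$$R\ge0\text{ on }[-\tfrac\pi2,\tfrac\pi2],\qquad \hat R_1\ge\eta,\qquad \mathbb E\|\Lambda\xi\|^2\le2g^2,\qquad \mathbb E\|\Lambda\xi\|_\sigma^2\le\log^3N.$$
It is nonempty, convex and compact, and its elements are uniformly Lipschitz. Let $\mathcal TR$ be $(1-\omega^2\partial^2)^{-1}$ applied to the covariance function on the right of (4). We claim that the continuous map
$$R\mapsto\mathcal TR+2\big(\eta-\widehat{\mathcal TR}_1\big)_+\cos t$$
preserves $\mathcal C$.

The two moment bounds follow from $|\phi|\le1$, Lemma A1(a) and (A1). For the sign condition, put $\mathcal T_0R=g^2(1-\omega^2\partial^2)^{-1}\Phi(R)$, where $\Phi$ is taken at variance $R(0)$. Even antiperiodic functions vanish at $\pm\pi/2$, and the Dirichlet Green function of that interval is at least $c\cos t\cos s$. Since $\Phi(R)\ge a_1^2R$ there, we get $\mathcal T_0R\ge c\eta\cos t$. The difference $\mathcal TR-\mathcal T_0R$ has derivative $O(n/N+1/K)$, so it is bounded by $o(1)\cos t$ on the interval. This proves the claim.

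Brouwer's theorem gives a fixed point $R$. If the added term were nonzero, then $\hat R_1=\eta$. Positivity and the Lipschitz bound would force $R(0)\le C\sqrt\eta$, so $a_1$ would be close to one. Then
$$\widehat{\mathcal TR}_1\ge\Big(1-\frac nN\Big)\frac{g^2a_1^2}{1+\omega^2}\,\eta>\eta,$$
a contradiction. Hence $R=\mathcal TR$, which is (4). The lower bound in (5) comes from Lemma A1(b), and the upper bound from the definition of $\mathcal C$.

Any subsequential limit of $R$ is a nonzero positive definite solution of the rescaled Eq. (2). It is nonnegative on $[0,\pi/2]$ and vanishes at $\pi/2$. By the classification above, it is $\Delta$. ∎

**The set $\mathcal G$ is typical.** Property (G1) follows from (A1) and Gaussian tails. By (5), Lemma A1(a) and (A1), we have $\mathbb E\|m_j\|^4\le N^{0.02+o(1)}$, so Chebyshev's inequality gives (G2). It also gives (G3) and (G4), since all moments involved are $N^{o(1)}$ and $n/N\le N^{-0.01}$. Finally, the law of $\xi$ converges to $\mathcal N$, because the covariances converge and $\mathbb E\|\Lambda\xi\|^2$ is bounded. The law of large numbers gives (G5).

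## Appendix B: Rigidity of the mean-field solution

We have $\hat\Delta_k\ge0$ and $\hat\Delta_1>0$. Infinitely many $a_m$ are nonzero, since $\phi$ is not a polynomial. Hence all odd Fourier coefficients of $\Phi(\Delta)$, of $\Delta$, and of $\Delta\Phi'(\Delta)-\Phi(\Delta)$ are strictly positive. The first harmonic of (2) then gives
$$\chi:=\frac{g^2a_1^2}{1+\omega^2}<1.\tag{B1}$$

**Lemma B1 (two copies).** Let $R(t,s)$ be continuous and antiperiodic in each variable, with $|R|\le\Delta_0$. Suppose that $\Lambda_t\Lambda_sR=\rho g^2\Phi(R)$ with $0\le\rho\le1$. Then either $R=0$, or $\rho=1$ and $R(t,s)=\Delta(t-s+t_0)$ for some $t_0$.

*Proof.* Inverting $\Lambda_t\Lambda_s$ twice shows that $R$ is $C^2$. Multiply the equation by $R_t+R_s$ and integrate over the torus. Every term is a total derivative except $\omega(R_t+R_s)^2$. So $R$ depends only on $t-s$, and $R-\omega^2R''=\rho g^2\Phi(R)$.

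Suppose its maximum is $\alpha\Delta_0$, with $0<\alpha\le1$. The function $r=R/(\alpha\Delta_0)$ has restoring force $\rho g^2\Phi(\alpha\Delta_0r)/(\alpha\Delta_0)-r$. On $(0,1]$ this is strictly less than $f(r)$ unless $\alpha=\rho=1$. By energy conservation, the time from the maximum to the first zero would then exceed $\pi/2$. But $R$ is even about its maximum and antiperiodic, so it vanishes at distance $\pi/2$. Hence $\alpha=\rho=1$. ∎

**Lemma B2 (infinitesimal version).** Let $(x,v)$ be a centered Gaussian pair in $\mathcal H^2$ with $x\sim\mathcal N$ and $\mathbb E\|\Lambda v\|^2<\infty$. Let $\tau\in\mathbb R$. Suppose that for all $e,e'\in\mathcal H$,
$$\mathbb E\big(\langle e,\Lambda x\rangle+\langle e',\Lambda v+\tau\dot x\rangle\big)^2\ge g^2\,\mathbb E\big(\langle e,\phi(x)\rangle+\langle e',\phi'(x)v\rangle\big)^2.\tag{B2}$$
Then $\tau=0$ and $v$ is a constant multiple of $\dot x$.

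*Proof.* Write $v=\bar v+v^\perp$, where $\bar v=\mathbb E[v\mid x]$. Let $\mathcal V$ be the closed linear span of the random variables $\phi(x_s)$. Let $\psi(t)$ be the average over $s$ of $\mathbb E\,v^\perp_{s+t}v^\perp_s$.

Minimize both sides of (B2) over $e$, and take for $e'$ the sine and cosine of harmonic $k$. This gives
$$(1+\omega^2k^2)\,\hat\psi_k\ge g^2\,\widehat{(\Phi'(\Delta)\psi)}_k+g^2d_k^2,$$
where $d_k$ is the distance of $\widehat{(\phi'(x)\bar v)}_k$ from the complexification of $\mathcal V$. Multiply by $\hat\Delta_k$, sum, and use (2):
$$0\ge\langle\Delta\Phi'(\Delta)-\Phi(\Delta),\psi\rangle+\sum_k\hat\Delta_kd_k^2.$$
Strict positivity of the Fourier coefficients forces $\psi=0$ and $d_k=0$ for all $k$. Thus $v_t$ lies in the Gaussian space of $x$, and $\phi'(x_t)v_t\in\mathcal V$ for every $t$.

Project onto the third Wiener chaos. Since $a_3=\mathbb E[X\phi''(X)]/\Delta_0\ne0$, the symmetrization of $x_t\otimes x_t\otimes v_t$ lies in the closed span of the tensors $x_s^{\otimes3}$. In the orthogonal basis $(\hat x_k)$, the $(k,l,m)$ coefficient of every tensor in this span depends only on $k+l+m$.

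Write $v_t=\sum_kb_ke^{ikt}\hat x_k$. Then $b_k+b_l+b_m$ depends only on $k+l+m$, so $b_k$ is affine in $k$. In other words,
$$v_t=c_0(t)x_t+c_1(t)\dot x_t.$$

The variable $\phi'(x_t)\dot x_t=\partial_t\phi(x_t)$ belongs to $\mathcal V$. If $c_0(t)\ne0$, so does $x_t\phi'(x_t)$. Subtract a multiple of $\phi(x_t)$ to make it orthogonal to $x_t$, and hence to every $x_s$. The only such element of $\mathcal V$ is zero. Indeed, $\mathcal V$ has the orthogonal basis $\widehat{\phi(x)}_k$, and the covariance of $\widehat{\phi(x)}_k$ with $\hat x_l$ is $a_1\hat\Delta_k\delta_{kl}$. But $z\phi'(z)$ is not a multiple of $\phi(z)$. So $c_0=0$.

Finally, (B2) is an equality when $e'=0$, so the cross terms on its two sides agree:
$$\mathbb E\big[(\Lambda x)_s(\Lambda v+\tau\dot x)_t\big]=g^2c_1(t)\,\partial_t\mathbb E[\phi(x_s)\phi(x_t)]=c_1(t)\,\mathbb E\big[(\Lambda x)_s(\Lambda\dot x)_t\big].$$
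Hence $\Lambda v+\tau\dot x=c_1\Lambda\dot x$, which means $\omega\dot c_1+\tau=0$. Periodicity of $c_1$ gives the conclusion. ∎

We will use the following compactness fact. A sequence of centered Gaussian pairs with $\mathbb E\|\Lambda x\|^2+\mathbb E\|\Lambda v\|^2$ bounded has a subsequence whose covariance kernels converge uniformly. Inequality (B2) passes to the limit for trigonometric polynomials $e,e'$, and then holds on $\mathcal H$ by density.

## Appendix C: Details of the two-replica calculation

We use two standard inequalities.

* An average of $N$ independent, uniformly bounded Hilbert-space variables deviates from its mean by $t$ with probability at most $2e^{-cNt^2}$ [17].
* Let $z_1,\dots,z_n\in\mathbb R^{2d}$ be independent and identically distributed, with $\|z_j\|^2\le B$ and $\mathbb Ez_jz_j^{\mathsf T}\succeq a$. Then $n^{-1}\sum_jz_jz_j^{\mathsf T}\succeq a/2$, except with probability $2d\,e^{-na/8B}$ [18].

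**Reduction to independent neurons.** The density of $\nu$ is
$$\prod_jp_I(y_j)\prod_{j\le n}w(y_j),\qquad w(y)=\mathbb E_\theta\,e^{\langle h_\theta,y\rangle-\|h_\theta\|^2/2}.$$
By (G1) and (G2), $\prod_jp_I(y_j)/p_{Q+T}(y_j)\le e^{N^{0.6+o(1)}}$ on $\mathcal G$.

For all pairs and values of $\rho$ in Proposition 3, we have $T\preceq\mathbf Q_\rho\preceq3$. So there is a grid of $e^{N^{o(1)}}$ matrices $\mathbf A$ such that the events
$$\mathcal E=\mathcal G^2\cap\{\mathbf Q_\rho\preceq\mathbf A\preceq(1+N^{-2})\mathbf Q_\rho\}$$
cover these pairs. On $\mathcal E$ we have $\prod_jp_{\mathbf Q_\rho}\le2\prod_jp_{\mathbf A}$. Therefore
$$I_\rho(\mathcal A)\le e^{N^{0.6+o(1)}}\max_{\mathbf A}\mathbb E_{\mathbf A}\Big[\prod_{j\le n}w(y_j)w(y'_j);\ \mathcal A\cap\mathcal E\Big].\tag{C1}$$
Under $\mathbb P_{\mathbf A}$ the pairs $(y_j,y_j')$ are independent with density $p_{\mathbf A}$. The diagonal blocks $A_{11},A_{22}$ are $I+O(N^{-0.4})$. Put $\delta=\|S^{1/2}A_{12}S^{1/2}\|_F$. On $\mathcal E$, we have $\delta=\rho\|\mathcal O\|_F+O(1/N)$.

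**Proof of (a).** The product of weights is at most $e^{o(N)}$ on $\mathcal G^2$. It therefore suffices to prove $\mathbb P_{\mathbf A}(\mathcal E)\le e^{-cN}$ whenever $\delta\ge\epsilon/3$.

Suppose instead that $\mathbb P_{\mathbf A}(\mathcal E)=e^{-o(N)}$ along a subsequence. Then $\mathcal E$ meets every event whose complement is exponentially unlikely. So exponentially concentrated averages may be replaced by their means in the relations defining $\mathcal E$.

Let $(x,x')$ be the Gaussian pair of one neuron. On $\mathcal E$,
$$\rho\Sigma+\Sigma_0\preceq\operatorname{Cov}(\Lambda x,\Lambda x')\preceq(1+N^{-2})(\rho\Sigma+\Sigma_0).\tag{C2}$$
Here $\Sigma$ is the empirical second-moment matrix of $(g\Pi\phi(x_j),g\Pi\phi(x_j'))$. The matrix $\Sigma_0$ is block diagonal, with blocks between $\kappa S/2$ and $2\kappa S$, where $\kappa=1-\rho+T$.

Pass to a subsequential limit. Both marginals become $\mathcal N$. The cross-covariance is nonzero and solves the equation of Lemma B1. So $\rho\to1$, and the two limiting processes are time shifts of each other.

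Time shifts commute with $S$, $\Lambda$ and $\Pi$. Shift $x'$ so as to minimize $\varsigma^2=\mathbb E\|x'-x\|^2$, and put $v=(x'-x)/\varsigma$. Then
$$\varsigma\to0,\qquad \mathbb E\|v\|^2=1,\qquad \mathbb E\langle v,\dot x\rangle=0.$$
The lower bound in (C2) gives $\varsigma^2\ge c\kappa$. The variables $\|v_j\|^2$ are uniformly subexponential, and they dominate $\|\phi(x'_j)-\phi(x_j)\|^2/\varsigma^2$. Bernstein's inequality therefore applies to the rescaled averages.

The upper bound in (C2) now gives $\mathbb E\|\Lambda v\|^2\le C$. Also $(\phi(x')-\phi(x))/\varsigma-\phi'(x)v\to0$ in mean square. In a further limit, the lower bound in (C2) becomes (B2) with $\tau=0$. By Lemma B2, $v$ is a multiple of $\dot x$. This contradicts its normalization and its orthogonality to $\dot x$. ∎

**The tilted law.** From now on $\delta\le2\epsilon$. Put $\mathbf h=(h_\theta,h_{\theta'})$. Then
$$\mathbb E_{\mathbf A}[w(y)w(y')]=\mathbb E_{\theta,\theta'}\,e^{\mathbf h^{\mathsf T}(\mathbf A-I)\mathbf h/2}.$$
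The diagonal terms in the exponent are $O(u^2N^{-0.4})$. The cross term is $O(u^2\delta)$ and changes sign under $\theta\mapsto\theta+\pi$. So the product of weights has expectation at most
$$\exp(N^{0.6}+Cnu^4\delta^2).\tag{C3}$$

Let $\tilde{\mathbb P}$ be $\mathbb P_{\mathbf A}$ tilted by these weights. The neurons remain independent, and the quiet ones are unchanged. A loud pair has the form
$$(y,y')=(y_0,y_0')+\mathbf A\mathbf h.\tag{C4}$$
Here $(y_0,y_0')$ has density $p_{\mathbf A}$. The angles are independent of it, with density proportional to $e^{\mathbf h^{\mathsf T}(\mathbf A-I)\mathbf h/2}$.

**Proof of (c).** For a quiet neuron, the kernel $R(t,s)=\mathbb E\,x_tx_s'$ satisfies $\|R\|_2\le\delta/(1+\omega^2)$ and $\|R\|_\infty\le C\delta$. By the Hermite expansion,
$$g^2\|\mathbb E\,\phi(x)\otimes\phi(x')\|_F\le(\chi+C\epsilon^2+o(1))\,\delta.$$

For a loud neuron this norm is at most $Cu^2\delta$. To see this, remove $A_{12}$ from the law of the angles, from the shift in (C4), and from the covariance of $(y_0,y_0')$. The three errors are $O(u^2\delta)$, $O(u\delta)$ and, by Gaussian interpolation, $O(\delta)$. Afterwards the two factors are independent and centered.

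By (B1), for small $\epsilon$ we obtain $\|\tilde{\mathbb E}\mathcal O\|_F\le(1-c)\delta$. Hence
$$\tilde{\mathbb P}(\mathcal E)\le2e^{-cN\delta^2}\qquad\text{for }\delta\ge N^{-0.2}.\tag{C5}$$
This absorbs the last term in (C3). For smaller $\delta$ that term is below $N^{0.6}$. Now (C1) gives (c). ∎

**Proof of (b).** By (a) and (C5), we may assume $\delta\le N^{-0.009}$. Then (C3) is at most $e^{N^{0.973}}$, and the angles have density $1+o(1)$ relative to the uniform law. It suffices to show
$$\tilde{\mathbb P}\big(\mathcal G^2,\ \|Q_{12}\|>1-N^{-0.02}\big)\le e^{-N^{0.985}}.$$

Suppose first that $\max_\theta\|A_{12}h_\theta\|\ge N^{-0.001}$. By (C4),
$$\tilde{\mathbb E}\|y\|^2=d+\|h_0\|^2+\tilde{\mathbb E}\|A_{12}h_{\theta'}\|^2+O(N^{-0.009+o(1)})\ge d+\|h_0\|^2+cN^{-0.002}.$$
So (G3) requires a lower deviation of size $cN^{-0.002}$ for an average of $n$ independent nonnegative variables with second moments $N^{o(1)}$. This has probability at most $e^{-N^{0.986-o(1)}}$. The same argument applies to $A_{12}^{\mathsf T}$.

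In the remaining case, $\mathbf A\mathbf h=\mathbf h+O(N^{-0.001})$. Let $z\in\mathcal H_K$ have Fourier coefficients $e^{\sigma|k|}\widehat{\phi(x)}_k$, and define $z'$ likewise. Set both to zero unless $\|S^{1/2}y_0\|_\sigma$ and $\|S^{1/2}y'_0\|_\sigma$ are at most $\frac12\log^3N$. By (A1), this truncation is negligible.

By Lemma A1(a), $\|z\|,\|z'\|\le C\log N$. Replacing $\mathbf A\mathbf h$ by $\mathbf h$ changes them by at most $N^{-0.001+o(1)}$. After this replacement $z'$ does not depend on $\theta$, so
$$\tilde{\mathbb E}\big(\langle e,z\rangle+\langle e',z'\rangle\big)^2\ge\tfrac12\,\mathbb E\operatorname{Var}_\theta\langle e,z\rangle.$$

The law of $y_0$ is within $N^{-0.4+o(1)}$ of the standard Gaussian in total variation. For the standard Gaussian, with the truncation on $y_0'$ dropped, the quadratic form on the right is invariant under time shifts. It is therefore diagonal in the harmonics, and Lemma A1(b) bounds it below by $cu^{-2}\|e\|^2$. Exchanging the replicas, we conclude that the second-moment matrix of $(z,z')$ is at least $cu^{-2}$.

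By [18], its empirical version over the loud neurons is at least $cu^{-2}/2$, except with probability $e^{-nN^{-o(1)}}$. The upper bound in (5) then gives
$$\begin{pmatrix}Q&Q_{12}\\Q_{12}^{\mathsf T}&Q'\end{pmatrix}\succeq N^{-0.01-o(1)}.$$
With (G2), this implies $\|Q_{12}\|\le1-N^{-0.02}$. ∎

## Appendix D: From two replicas to typical couplings

We prove Proposition 5. Fix a small $\epsilon$ in Proposition 3. Let $\alpha_j$ be the squared norm of the degree-$j$ Hermite component of $Z$. Then
$$\sum_j\alpha_j\rho^j=I_\rho(\text{separated})+I_\rho(\text{not separated}).$$

**Decay of the Hermite weights.** Put $b=N^{-1/4}$. For a separated pair and complex $\rho$ with $|\operatorname{Re}\rho|\le1+b$, we have $\operatorname{Re}\mathbf Q_\rho\succeq\frac12N^{-0.02}$. So $\log\mathcal M_\rho$ is analytic there. By (G1), its second derivative is at most $N^{1.06+o(1)}$.

The first derivative is real on the real axis. Hence
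$$|\mathcal M_{\rho+it}|\le\mathcal M_\rho\,e^{N^{0.57}}\qquad\text{for real }\rho\text{ and }|t|\le b.$$
By Proposition 3(c), the function $s\mapsto I_{e^{-s}}(\text{separated})$ is analytic and bounded by $e^{2N^{0.61}}$ within distance $b/3$ of $[0,\frac12]$.

For $1\le k\le k_*:=\lfloor N^{1.2}\rfloor$, take the $r$th finite difference at $s=0$, with step $1/k$ and $r=\lfloor bk/12\rfloor$. Cauchy's estimate and Proposition 3(b) give
$$\sum_j\alpha_j(1-e^{-j/k})^r\le4^{-r}e^{2N^{0.61}}+2^re^{-N^{0.98}}.$$
Since $1-e^{-1}>\frac12$, it follows that
$$\sum_{j\ge k}\alpha_j\le\exp(3N^{0.61}-bk/20).\tag{D1}$$
Let $F$ be the part of $Z$ of degree less than $k_*$. Then (D1) gives the required bound on $\|Z-F\|_{L^2}$.

**Two bounds on derivatives.** We use Hilbert–Schmidt norms. We have $\mathbb E\|\nabla^kF\|^2\le\sum_{j<k_*}j^k\alpha_j$. By (D1) and Markov's inequality, w.h.p.
$$\|\nabla^kF\|\le e^{3N^{0.61}}(20k/b)^{k/2}\qquad\text{for all }k\ge1.\tag{D2}$$

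Next, let $f$ be a polynomial of degree at most $k_*$ in one standard Gaussian variable. The inequality $|f'|>t|f|$ can hold only within distance $k_*/t$ of a complex root, so it has probability at most $k_*^2/t$.

The same bound, up to a constant, holds for vector-valued $f$. Indeed, if $\|f'\|>t\|f\|$ at a point, an independent Gaussian projection of $f$ satisfies the scalar inequality with $t/4$ with probability at least $\frac12$.

Apply this to each $\nabla^kF$ and each of the $N^2$ coordinates, with $t=N^6$. The total failure probability is $O(k_*^3N^{-4})=o(1)$. Hence w.h.p.
$$\|\nabla^kF\|\le N^{7k}|F|\qquad\text{for all }k.\tag{D3}$$

**The lower bound.** We have $\mathbb EF\to1$ and $\mathbb EF^2\le2e^{N^{0.61}}$. So $\mathbb P(F\ge\frac12)\ge ce^{-N^{0.61}}$. By Gaussian concentration, w.h.p. there is $G'$ with $F(G')\ge\frac12$ and $\|G'-G\|_F\le N^{0.31}$.

Expand $F(G')$ about $G$. By (D2), the term of order $k$ is at most
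$$e^{3N^{0.61}}(CN^{0.87}/k)^{k/2}.$$
The terms with $k>N^{0.9}$ therefore sum to less than $\frac14$. By (D3), the others sum to at most $N^{8N^{0.9}}|F(G)|$. Thus $|F(G)|\ge\lambda$.

Finally, w.h.p. $|Z-F|\le\lambda/2$ and $\|W\|\le3$. Since $Z\ge0$, we obtain $F\ge\lambda$ and $2Z\ge F$. ∎

## Appendix E: Zero temperature analysis

We prove Proposition 6. Give $\mathcal H^N$ the norm $\|\mathbf v\|^2=N^{-1}\sum_j\|v_j\|^2$. For $Y\in\mathcal G$, define on $\mathcal H_K^N\times\mathbb R$ the operator
$$\mathcal B(\mathbf v,\tau)=\big(\mathbf v-\Lambda^{-1}WD\mathbf v+\tau\Lambda^{-1}\dot{\mathbf x},\ \langle\mathbf v,\dot{\mathbf x}\rangle\big),\qquad (D\mathbf v)_j=D_jv_j.$$
This is the linearized orbit equation. The variable $\tau$ changes the frequency, and the last component fixes the phase.

Split $D\mathbf v=Mb+U$, where $b$ is a $d\times d$ matrix and the columns of $U$ are orthogonal to those of $M$. Put
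$$\Gamma_{\mathbf v}=\frac{U^{\mathsf T}U}N,\qquad \Xi_{\mathbf z}=\frac1N\sum_j\Lambda^{-*}z_j\otimes\Lambda^{-*}z_j,$$
where $\Lambda^{-*}$ is the adjoint of $\Lambda^{-1}$.

Let $\mathbb P_Y=\ell_Y\mathbb P$ be the planted law. Under it, the action of $W$ on the orthogonal complement of the columns of $M$ keeps its original law and is independent of $WM$.

**Lemma E1.** Uniformly in $Y\in\mathcal G$, the following hold outside an event of $\mathbb P_Y$-probability $e^{-N/2}$. First, $\|Y-WM\|_F\le N^{-39}$. Second, if $\|W\|\le3$, then
$$\operatorname{tr}(\Gamma_{\mathbf v}\Xi_{\mathbf z})\ge c$$
for all unit vectors $(\mathbf v,\tau)$ and $(\mathbf z,\tau')$ with $\|\mathcal B(\mathbf v,\tau)\|\le N^{-2}$ and $\|\mathcal B^*(\mathbf z,\tau')\|\le N^{-2}$.

*Proof.* Under $\mathbb P_Y$, the rows of $Y-WM$ are independent Gaussians with means $T(Q+T)^{-1}y_j$ and covariance at most $T$. This gives the first claim, which we assume from now on.

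Call unit vectors as in the statement *almost null*. We regard $\Gamma_{\mathbf v}$ as a point in the set of positive operators on $\mathcal H$ with trace at most $g^2$. This set is compact in the weak operator topology. On it, $\Gamma\mapsto\operatorname{tr}(\Gamma A)$ is continuous for every compact $A$.

*Step 1: $\operatorname{tr}\Xi_{\mathbf z}\ge c$.* The adjoint equation reads
$$\mathbf z-DW^{\mathsf T}\Lambda^{-*}\mathbf z+\tau'\dot{\mathbf x}=o(1).$$
If $\Lambda^{-*}\mathbf z\to0$, then $\mathbf z+\tau'\dot{\mathbf x}\to0$. By (G4), $\|\Lambda^{-*}\dot{\mathbf x}\|\ge c$ and $\|\dot{\mathbf x}\|\le C$. So $\tau'\to0$ and $\mathbf z\to0$, a contradiction.

*Step 2: $\operatorname{tr}(\Lambda^{-1}\Gamma_{\mathbf v}\Lambda^{-*})\ge c$.* Otherwise $\Gamma_{\mathbf v}\to0$ weakly along a sequence, and $\Lambda^{-1}WU\to0$. Since $\|b\|_F\le2g$, we get
$$\mathbf v=\tilde{\mathbf v}+o(1),\qquad \tilde{\mathbf v}=\Lambda^{-1}(Yb-\tau\dot{\mathbf x}).$$
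Each $\tilde v_j$ is the same linear function of $y_j$. The map $y_j\mapsto\Lambda\tilde v_j$ has bounded Hilbert–Schmidt norm.

Fix trigonometric polynomials $e,e'$, and put $a=S^{1/2}e+be'$. The empirical versions of the two sides of (B2) for $(x_j,\tilde v_j)$ are $|Ya|^2/N$ and $|Ma|^2/N+o(1)$. By (G4) and (G2), both equal $|a|^2+o(1)$.

By (G4), these averages may be replaced by expectations for a quiet neuron, for which $(x,\tilde v)$ is Gaussian. A subsequential limit satisfies (B2), together with $\mathbb E\|v\|^2+\tau^2=1$ and $\mathbb E\langle v,\dot x\rangle=0$. This contradicts Lemma B2.

*Step 3: a test direction.* Let $\Gamma_0\ne0$ have a nontrivial kernel. We claim that there is a unit vector $e\in\ker\Gamma_0$ with
$$\operatorname{tr}(\Gamma_0\Psi_e)>0,\qquad\text{where}\quad \Psi_e=\mathbb E_{\mathcal N}\,\psi_x\otimes\psi_x,\quad \psi_x=g\Lambda^{-*}(e\phi'(x)).\tag{E1}$$

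Suppose not. The law $\mathcal N$ has full support in $\mathcal H$, and $\phi'(x)$ can approximate any $\pi$-periodic function with values in $[0,1]$. So the pointwise product $e\cdot\Lambda^{-1}e'$ vanishes for all $e\in\ker\Gamma_0$ and all $e'\perp\ker\Gamma_0$.

Let $A$ be the essential union of the supports of the elements of the kernel. Then $\Lambda^{-1}e'$ vanishes almost everywhere on $A$, and hence so does $e'$. It follows that the kernel consists of all functions supported on $A$, and its orthogonal complement of all functions supported on $A^c$. The latter space is then invariant under $\Lambda^{-1}$. This is impossible, because the integral kernel of $\Lambda^{-1}$ vanishes nowhere. This proves (E1).

*Step 4: almost null vectors avoid $\Gamma_0$.* Write $\operatorname{tr}(\Gamma_0\Psi_e)=3p$. For $\eta>0$, consider the weak neighborhood
$$\mathcal U=\{\Gamma:\ \operatorname{tr}(\Gamma\Psi_e)>2p,\ \langle e,\Gamma e\rangle<\eta^2\}.$$
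We show that, for small $\eta$, the probability that $\|W\|\le3$ and some almost null vector has $\Gamma_{\mathbf v}\in\mathcal U$ is at most $e^{-N}$.

Fix $\tau$ on a grid of mesh $N^{-3}$. Use $\mathbf q=\Lambda\mathbf v+\tau\dot{\mathbf x}$ as the variable, put $\mathbf r=\mathbf q-WD\mathbf v$, and define
$$V=\int\prod_jp_{N^{-2}}(r_j)\ \mathbf 1\big\{\|\mathbf v\|\le2,\ \operatorname{tr}(\Gamma_{\mathbf v}\Psi_e)>p,\ \langle e,\Gamma_{\mathbf v}e\rangle<4\eta^2\big\}\,d\mathbf q.$$

We first bound $V$ below when such a vector exists. At the nearest grid value of $\tau$, it gives a point $\mathbf q_0$ with $\|\mathbf r_0\|\le1/N$. Substitute $\mathbf q=\mathbf q_0+\boldsymbol\zeta/N$. Then $V$ is the expectation, over a standard Gaussian $\boldsymbol\zeta\in\mathbb R^{Nd}$, of the indicator times
$$\exp\big(\boldsymbol\zeta\cdot\mathcal K\boldsymbol\zeta-N\boldsymbol\zeta\cdot\mathbf r_0-\tfrac12|N\mathbf r_0-\mathcal K\boldsymbol\zeta|^2\big),\qquad \mathcal K=WD\Lambda^{-1}.$$
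The norm and dot product in this formula are Euclidean. We have $|N\mathbf r_0|^2\le N$ and $\|\mathcal K\|_F^2\le CN$. Also $|\operatorname{tr}\mathcal K|\le CN$, because $\sum_{|k|\le K}(1+i\omega k)^{-1}$ is bounded.

So the exponent has $L^1$ norm $O(N)$, while $\mathbf v$ moves by $O(1/N)$ in root mean square. Hence $V\ge e^{-C_0N}$, where $C_0$ depends only on $g$ and $\omega$.

We now bound $V$ above. Given $WM$, the expectation of the product in $V$ is
$$\prod_jp_{\Gamma_{\mathbf v}+N^{-2}}\big(q_j-(WMb)_j\big).$$
Round $(\Gamma_{\mathbf v},b)$ to a grid of mesh $N^{-10}$. There are $e^{N^{o(1)}}$ grid points, and the product changes by a bounded factor. At each grid point it is a probability density under which the $q_j$ are independent Gaussians.

The variables $\langle e,D_jv_j\rangle$ are then independent Gaussians with bounded variances $\langle\psi_{x_j},\Gamma\psi_{x_j}\rangle+o(1)$. By (G5), their average variance is at least $p/2$. So at least $c_1N$ of them have variance at least $c_1$, where $c_1$ does not depend on $\eta$.

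The last condition in the indicator requires the vector of these variables to lie within $2\eta\sqrt N$ of the $d$-dimensional column space of $M$. This has probability at most $(C\eta)^{c_1N/2}$. Choose $\eta$ so small that $\mathbb E_Y[V\mid WM]\le e^{-(C_0+2)N}$. Markov's inequality and a union bound over $\tau$ finish this step.

*Step 5: compactness.* The operators $\Lambda^{-*}X\Lambda^{-1}$, with $X\succeq0$ and $\operatorname{tr}X\le1$, that satisfy the bound of Step 1 form a norm-compact set $\mathcal X$. Consider the $\Gamma$ that satisfy the bound of Step 2 and have $\operatorname{tr}(\Gamma\Xi)=0$ for some $\Xi\in\mathcal X$. They form a compact set of nonzero operators with nontrivial kernel.

Cover this set by finitely many neighborhoods from Step 4. Among the remaining $\Gamma$ that satisfy the bound of Step 2, the continuous function $\operatorname{tr}(\Gamma\Xi)$ has a positive minimum. ∎

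**The smallest singular value.** Let $s$ be the smallest singular value of $\mathcal B$. We claim that
$$\mathbb E\big[\mathbf 1_\Omega\ \mu\big(s\le N^{-15}\ \text{ or }\ \|Y-WM\|_F>N^{-39}\big)\big]\to0.\tag{E2}$$
For any event $\mathcal A$ of $(Y,W)$, Proposition 5 gives
$$\mathbb E[\mathbf 1_\Omega\,\mu(\mathcal A)]\le2\int_{\mathcal G}\mathbb E_Y\big[\mathbf 1_{\Omega\cap\mathcal A}/F\big]\,d\nu.$$
Since $F\ge\lambda$ on $\Omega$, the exceptional event of Lemma E1 is negligible.

Fix $Y$ and $WM$. The rest of $G$ consists of at most $N^2$ independent standard Gaussian coordinates, and $\mathcal B$ is affine in them. In these coordinates,
$$\big|\nabla\langle(\mathbf z,\tau'),\mathcal B(\mathbf v,\tau)\rangle\big|^2=\operatorname{tr}(\Gamma_{\mathbf v}\Xi_{\mathbf z})/N.\tag{E3}$$

Almost everywhere, $\mathcal B$ has the largest rank attained in this affine family. At such a point, (E3) vanishes for kernel and cokernel vectors, since otherwise the rank could be increased. By Lemma E1, we may therefore assume $s>0$.

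The Lipschitz function $s$ is differentiable almost everywhere. Its gradient is the one in (E3), evaluated at a pair of singular vectors. So wherever $s\le N^{-15}$, Lemma E1 provides a coordinate with $|\partial s|\ge N^{-2}$.

Along a coordinate line, $\det(\mathcal B^*\mathcal B-a^2)$ is a polynomial of degree at most $N^2$. It is nonzero for all but finitely many $a$. So almost every level of $s$ is attained at most $N^2$ times. By the area formula, the set
$$\{s\le N^{-15},\ |\partial s|\ge N^{-2}\}$$
has length at most $N^{-11}$ on each line.

At a point of $\Omega$, the polynomial $F$ changes by at most a factor of two within distance $N^{-8}$. Let $p_1$ be the Gaussian density on the line, and integrate over an interval of this length directed toward the origin. At every point of $\Omega$ on the line, we get
$$\frac{p_1}{F}\le CN^8\int\frac{p_1}{F}\,\mathbf 1\{F\ge\lambda/2\}.$$
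Sum over the coordinates and integrate over the remaining variables. Up to $o(1)$, the left side of (E2) is at most
$$CN^{2-11+8}\ \mathbb E\Big[\frac ZF\,\mathbf 1\{F\ge\lambda/2\}\Big]\le\frac CN\Big(1+\frac{2\|Z-F\|_{L^1}}\lambda\Big)\to0.$$

**Closing the loop.** By (E2), w.h.p. $\|W\|\le3$ and at least half the mass of $\mu$ has $s>N^{-15}$ and $\|Y-WM\|_F\le N^{-39}$. Fix such a loop. On the full space $\mathcal H^N\times\mathbb R$, define
$$\mathcal F(\mathbf v,\tau)=\Big(\Lambda^{-1}\big[(\omega+\tau)(\dot{\mathbf x}+\dot{\mathbf v})+\mathbf x+\mathbf v-J\phi(\mathbf x+\mathbf v)\big],\ \langle\mathbf v,\dot{\mathbf x}\rangle\Big).$$
By Lemma A1(a), the harmonics of $\phi(\mathbf x)$ above $K$ have norm at most $N^{-44}$. So $\|\mathcal F(0)\|\le CN^{-39}$.

The operator $\Lambda^{-1}\partial_t$ is bounded on $L^2$, and $\Lambda^{-1}$ is bounded from $L^1$ to $L^2$. Hence $\mathcal F$ has a $C\sqrt N$-Lipschitz derivative.

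The derivative $\bar{\mathcal B}=\mathcal F'(0)$ is the identity plus a compact operator, and $\mathcal B$ is its truncation. Let $(\mathbf v,\tau)$ be a unit vector with $\|\bar{\mathcal B}(\mathbf v,\tau)\|=\bar s$. Let $\Pi_>$ project onto the harmonics $|k|>u$. By Lemma A1(a), the operator $\Pi_>\Lambda^{-1}J\phi'(\mathbf x)$ has norm at most $C\log^2N/u\le\frac12$, both for $\|\cdot\|$ and for $\|\cdot\|_\sigma$.

Solve for $\Pi_>\mathbf v$ by a Neumann series. The remaining harmonics of $\mathbf v$ and the term $\Lambda^{-1}\dot{\mathbf x}$ have $\sigma$-norm $N^{o(1)}$. We obtain
$$\mathbf v=\mathbf v_1+\mathbf v_2,\qquad \|\mathbf v_1\|_\sigma\le N^{o(1)},\qquad \|\mathbf v_2\|\le2\bar s.$$
Thus $\|\mathbf v-\Pi\mathbf v\|\le2\bar s+N^{-44}$, and $\|\mathcal B(\Pi\mathbf v,\tau)\|\le C(\bar s+N^{-44})$. It follows that $\bar s\ge cN^{-15}$. By the Fredholm alternative, $\bar{\mathcal B}$ is invertible, with $\|\bar{\mathcal B}^{-1}\|\le CN^{15}$.

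The Newton map $\mathrm{id}-\bar{\mathcal B}^{-1}\mathcal F$ moves the origin by $O(N^{-24})$. On the ball of radius $N^{-23}$, its Lipschitz constant is $O(N^{15+1/2-23})=o(1)$. So it has a fixed point in that ball, and this point is a zero of $\mathcal F$.

Put $\tilde{\mathbf x}=\mathbf x+\mathbf v$ and $\omega'=\omega+\tau$. The orbit equation holds in distributions, so $\tilde{\mathbf x}$ is smooth and $\|\dot{\mathbf v}\|\le C$. Finally,
$$\|v_j\|_\infty^2\le C\|v_j\|\,\|\dot v_j\|\le CN^{-22}.$$
This proves Proposition 6. ∎
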